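# The Equilibria of Vickrey Auctions on Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the Bayesian equilibria, pure or mixed, of the Vickrey auction with at least two buyers and at least two distinct objects. Values are private. The prior has full support and rules out no event that is possible under independence. The domain is large: it contains all additive valuations, without bound, and all those that are additive except that the buyer can use only one of two given objects. Without reserve prices, in every equilibrium either all bids are for the entire lot or each buyer bids sincerely on a fixed family of packages. Sincere bidding is the only equilibrium (i) if bids must be subadditive or (ii), up to redundant bids, if every object has a positive reserve price. With three or more buyers, positive reserve prices and capped bids, uniqueness extends to bounded domains and approximate equilibria are approximately sincere. We also address a conjecture of Bikhchandani and Ostroy, using their notion of strategy. In ascending auctions that end at a pricing equilibrium, positive reserve prices make every ex post equilibrium on a large domain sincere. For identical units with diminishing marginal utility this holds with three or more buyers, and it fails with two buyers or with no reserve price.

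JEL Classification Numbers: C72, D44, D82.

Keywords: multi-object auctions, Vickrey auction, uniqueness of equilibrium, ex post equilibrium, reserve prices.

## 1 Introduction

In a second price auction for one object, sincere bidding is a dominant strategy, but it is not the only equilibrium. Suppose one buyer always bids at least some threshold, and the others bid zero unless their values exceed it. Nobody gains by deviating, although the object is often misallocated and sold for nothing.

The same happens with many identical units. Blume and Heidhues (2004) describe all equilibria for one object, and Blume, Heidhues, Lafky, Münster, and Zhang (2009) do so for identical units with diminishing marginal utility. Both papers assume three or more buyers. Both find threshold equilibria and show that a reserve price removes them.

With heterogeneous objects there are many more ways to misreport, so one might expect many more equilibria. We show that heterogeneity instead makes equilibrium rigid. On a large domain of valuations, the only way to depart from sincere bidding is to bundle. Either the buyers treat all objects as one lot, which returns us to the single object auction, or each bids his true values on a fixed family of packages and ignores the rest. If package bids cannot express complementarity, bundling is impossible. *Sincere bidding is then the only Bayesian equilibrium, even with two buyers and no reserve price.* If bids are unrestricted, arbitrarily small reserve prices have the same effect. No refinement is used, and weakly dominated bids are allowed.

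The question comes from Bikhchandani and Ostroy (2002, Section 4.1). They interpret the auction of Ausubel (2004) as a primal-dual algorithm that finds market clearing prices at which buyers get their marginal products. Sincere bidding is an ex post equilibrium of that auction. They observe that there can be others when bids are not monitored, and conjecture that these disappear on a large domain. The issue matters for any decentralized implementation of Vickrey payments, since the prices it finds are correct only if buyers play the intended equilibrium.

The closest earlier work for heterogeneous objects concerns bundling equilibria, which were introduced by Holzman, Kfir-Dahav, Monderer, and Tennenholtz (2004). Holzman and Monderer (2004) show that these are the only pure ex post equilibria under three assumptions: there are at least three buyers, every monotone valuation is possible, and the strategies remain an equilibrium when any set of buyers is removed. The last assumption excludes threshold equilibria at the outset. Theorem 1 below needs none of the three and covers mixed Bayesian equilibria. In particular, it applies to the gross substitutes valuations of Kelso and Crawford (1982), for which ascending Vickrey auctions exist. Rozen and Smorodinsky (2012) obtain uniqueness, also with two agents, for unrestricted valuations over abstract alternatives, again requiring equilibrium for every subset of agents. The contrast between one object and several recalls that between two and three alternatives in Roberts (1979), but we do not use his theorem.

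Section 2 gives an example. Section 3 reduces equilibrium to a condition on sets of valuations and bids. Section 4 contains the characterization, the uniqueness results, and the application to ascending price auctions. Section 5 discusses the limits of the results.

## 2 An example

**Example 1:** Objects A and B are for sale to buyers I and II. Suppose first that valuations are additive. On each object, I bids the larger of his value and 10. Buyer II bids his value if it exceeds 10, and zero otherwise. This is an equilibrium.

Now admit one more valuation for II. He can use only one object, and values A at 15 and B at 16. Let $f$ be his bid. The prices he faces are I's bids, and $f$ must win him his best package at those prices.

| I's values | I's bids | II's best package | Implication |
|---|---|---|---|
| (12, 30) | (12, 30) | A | $f(A)\ge 12$ |
| (30, 17) | (30, 17) | none | $f(B)\le 17$ |
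| (0, 9) | (10, 10) | B | I receives A |

In the last row, I pays $f(AB)-f(B)$ for A. He could have B instead for $f(AB)-f(A)$, which is at most 5 more. Since B is worth 9 more to him, he would deviate. Thus no bid by the new type preserves the threshold equilibrium.

Another insincere equilibrium survives. Each buyer bids his true value for the pair and nothing for either object alone. A single object then costs as much as the pair, so nobody regrets his bid. But these bids declare the objects to be complements. They also cease to be optimal under a reserve price, because II, facing an uninterested rival, would pay the reserve on an object he cannot use.

## 3 Bid systems and Vickrey payments

There are $n\ge2$ buyers with quasi-linear utility and a set $M$ of $m\ge2$ objects. A *valuation* is a nondecreasing function $v$ on packages $S\subseteq M$, with $v(\emptyset)=0$. A vector $w\in\mathbb R^M_+$ is identified with the *additive* valuation $w(S)=\sum_{a\in S}w_a$. A *paired* valuation has the form
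$$v(S)=w(S\setminus\{s,a\})+\max\{w(S\cap\{s\}),\,w(S\cap\{a\})\}$$
for two objects $s\ne a$. Buyer $i$'s valuation lies in a closed set $D_i$.

**Definition:** $D_i$ is *large* if it contains every additive and every paired valuation.

The gross substitutes valuations form a large domain. So do the submodular valuations, the subadditive valuations, and all valuations.

Each buyer $i$ submits a valuation $f_i$ as his *bid*. Bids are unrestricted unless we say otherwise, and the true valuation is always permitted. The seller has reserve prices $r\in\mathbb R^M_+$, which may be her costs. The Vickrey auction selects an assignment $x=(x_1,\dots,x_n)$ of disjoint packages that maximizes
$$\sum_k\,[f_k(x_k)-r(x_k)], \tag{1}$$
with any rule for ties. Let $W_{-i}(S)$ be the maximum of (1) when only the objects in $S$ and the buyers other than $i$ are present. Buyer $i$ pays his social opportunity cost $\phi_i(x_i)$, where
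$$\phi_i(S)=r(S)+W_{-i}(M)-W_{-i}(M\setminus S).$$

Write $\bar v(S)=\max_{T\subseteq S}[v(T)-r(T)]$. A bid $f$ is *sincere* for $v$ if $\bar f=\bar v$. When $r=0$ this means $f=v$. Otherwise $f$ and $v$ may differ only on redundant packages, whose net value under both is matched or exceeded by a smaller package.

**Definition:** An assignment is *acceptable* for a profile of pairs $(v_i,f_i)$ if it maximizes (1), and also maximizes (1) when any one $f_i$ is replaced by $v_i$.

Equivalently, $x$ maximizes (1) and each $x_i$ maximizes $v_i-\phi_i$. If all bids are sincere, acceptable assignments are efficient and buyers get their marginal products.

A prior $\mu$ on $\prod_iD_i$ is *diffuse* if its marginals have supports $D_i$ and their product is absolutely continuous with respect to $\mu$. Independent draws with full support qualify, as do correlated draws with a positive density relative to them. Buyers may randomize independently. Bidding the true valuation is dominant. So a strategy profile is a Bayesian equilibrium exactly when each buyer's expected gain from switching to that bid is zero.

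**Definition:** A *bid system* is a list of closed sets $\Gamma_i$ of pairs $(v,f)$ such that the valuations occurring in $\Gamma_i$ form a dense subset of $D_i$, and every profile in $\prod_i\Gamma_i$ has an acceptable assignment.

**Proposition 1** *In a Bayesian equilibrium under a diffuse prior, the supports of the distributions of $(v_i,f_i)$ form a bid system.*

**Proof:** The gain from switching is nonnegative and has mean zero, so the chosen assignment is almost surely acceptable. The profiles that have an acceptable assignment form a closed set. By absolute continuity, this set has full measure under the product of the $n$ distributions. It therefore contains the product of their supports. Density follows from full support. ∎

Say that $f$ *demands* $S$ at item prices $c$ if $S$ maximizes $f-c$. We use the following standard fact.

**Proposition 2** *Two valuations on the subsets of $R$ are equal if they have a common demanded package at every price vector in a dense subset of $\mathbb R^R_{++}$.*

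**Proof:** Their indirect utilities are piecewise linear with the same gradients, and both vanish at high prices. Hence they coincide. The value of $S$ is the limit of indirect utility as prices tend to zero on $S$ and to infinity elsewhere. ∎

## 4 A characterization of equilibrium

A *lot bid* is a bid that is zero on every package other than $M$. For a family $\Sigma$ of packages containing $\emptyset$ and $M$, let
$$v^\Sigma(S)=\max\{v(T):T\in\Sigma,\ T\subseteq S\}.$$
Such families $\Sigma_1,\dots,\Sigma_n$ are *compatible* in two cases:

- $n=2$, and $\Sigma_2$ consists of the complements of the members of $\Sigma_1$;
- $n\ge3$, and all are the same family, closed under complements and disjoint unions.

Our main result is:

**Theorem 1** *Let the domains be large and $r=0$. In every bid system, either*

*(a) every bid is a lot bid, or*

*(b) there are compatible families such that $f=v^{\Sigma_i}$ for every $i$ and every $(v,f)\in\Gamma_i$.*

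*Hence, in any Bayesian equilibrium under a diffuse prior, either (a) holds almost surely or (b) holds almost surely. Conversely, the strategies in (b) form an ex post equilibrium.*

In case (a) the buyers are playing a second price auction for the single lot $M$.

The proof rests on six lemmas, which maintain the hypotheses of the theorem and are proved in the Appendix. The idea is to use one buyer's true valuation as a price vector with which to examine another buyer's bid.

**Lemma 1** *For each package $R$ and constant $C$, the bid $f(R)$ is bounded over the pairs in $\Gamma_i$ with $v(R)\le C$.*

Since $\Gamma_i$ is closed, bids along a convergent sequence of valuations have a subsequence converging to a bid of the limit. In particular, every $v\in D_i$ has a bid.

Fix two buyers $i$ and $j$, and fix one pair for each remaining buyer. Call these pairs the *background*. Let $e(S)$ be the largest sum of background bids obtainable from $S$, with $e\equiv0$ if $n=2$. A package $S$ is *clear* if $e(S)=0$. A vector $c\in\mathbb R^M_{++}$ is *admissible* if $\{a:c_a\le e(M)\}$ is clear.

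For each admissible $c$, choose a bid $g_c$ with $(c,g_c)\in\Gamma_j$. Let $\phi_c$ be the opportunity cost schedule that $i$ then faces.

**Lemma 2** *Let $c$ be admissible and $(v,f),(v',f')\in\Gamma_i$.*

*(i) Some package maximizes $f-c$, $f-\phi_c$ and $v-\phi_c$ simultaneously.*

*(ii) Suppose that at $c$ the bid $f$ demands only $S$ and $f'$ demands only $T$. Write $\Delta u=u(S)-u(T)$. Then*
$$\min\{\Delta v,\Delta f\}\ge\max\{\Delta v',\Delta f'\}.\tag{2}$$

*(iii) Along any sequence in $\Gamma_i$, if $v(M)\to\infty$ then $f(M)\to\infty$.*

The next lemma says that bids on a group of objects do not depend on the values of other objects. Given a countable set $Q\subset\mathbb R$, call $w\in\mathbb R^Z_{++}$ *generic* if $w(S)-w(T)\notin Q$ for all distinct $S,T\subseteq Z$. Generic vectors are dense, and their restrictions are generic.

**Lemma 3** *The set $Q$ can be chosen so that the following holds. If $Z$ is clear and $w\in\mathbb R^Z_{++}$ is generic, then all pairs in $\Gamma_i$ whose valuation equals $w$ on the subsets of $Z$ have the same bid $f_w$ on those subsets. Moreover, $f_w$ is continuous in $w$ on the generic vectors.*

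A nonempty package $S$ is *essential* for $f$ if $f(S)>f(R)$ for every $R\subsetneq S$. A package demanded at positive prices is empty or essential.

**Lemma 4** *Let $S$ be clear, $w\in\mathbb R^S_{++}$ generic, and $S$ essential for $f_w$. Then $f_w(S)=w(S)$, unless $S=M$ and $f_w$ is a lot bid.*

This is where heterogeneity enters. An insincere bid on $S$ cannot respond to small changes in the value of $S$. But a buyer who regards another object as a substitute must respond to such changes, since they alter the terms on which he would switch to that object.

It follows that, for generic $w$,
$$f_w(S)\le w(S)\quad\text{for every clear }S\ne M.\tag{3}$$
This allows us to remove the background, which Holzman and Monderer do by assumption.

**Lemma 5** *If $n\ge3$, then $(0,0)\in\Gamma_k$ for all buyers $k$ except at most one.*

**Lemma 6** *Suppose $e\equiv0$. Then either all bids of $i$ and $j$ are lot bids, or there is a family $\Sigma_i\supsetneq\{\emptyset,M\}$, with family of complements $\Sigma_j$, such that $i$ always bids $v^{\Sigma_i}$ and $j$ always bids $v^{\Sigma_j}$.*

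**Proof of Theorem 1:** For $n=2$ the characterization is Lemma 6. For $n\ge3$, let buyer 1 be the possible exception in Lemma 5. Lemma 6 applies to 1 and each $j\ne1$. If buyer 1 makes only lot bids, (a) holds. Otherwise every buyer bids $v^{\Sigma_i}$, so every zero valuation bids zero, and Lemma 6 applies to any two buyers. The families are therefore one family $\Sigma$, closed under complements.

Let $A,B\in\Sigma$ be disjoint, with $C=M\setminus(A\cup B)$ nonempty. Take additive valuations in which buyer 1 values each object of $A\cup C$ at 1, buyer 2 each object of $B$ at 1, and buyer 3 each object of $C$ at $1+1/m$. All other values are zero.

Replace $f_3$ by $v_3$ in (1). The sum is at most total true value, with equality at the unique efficient assignment $(A,B,C)$. So only that assignment can be acceptable. It must also maximize (1). Comparing it with $(A\cup C,B,\emptyset)$, where $A\cup C=M\setminus B\in\Sigma$, gives $v_3^\Sigma(C)\ge|C|$. No proper subset of $C$ is worth this much, so $C\in\Sigma$. Hence $A\cup B\in\Sigma$.

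The converse follows Holzman et al. (2004). Take any assignment. Shrink the package of each $k\ne i$ to a member of $\Sigma_k$ with the same bid, and give $i$ everything else. By compatibility, $i$ then holds a member of $\Sigma_i$. So replacing $f_i$ by $v_i$ does not raise the maximum of (1). As $v_i\ge f_i$, every maximizer of (1) is acceptable. ∎

### 4.1 Uniqueness

**Theorem 2** *Let the domains be large, with $n\ge2$ and $m\ge2$. Suppose that either*

*(i) $r=0$ and all permitted bids are subadditive, or*

*(ii) $r_a>0$ for every object $a$.*

*Then every bid in every bid system is sincere. Hence, under a diffuse prior, every Bayesian equilibrium is almost surely efficient and gives buyers their marginal products.*

**Proof:** (i) A subadditive lot bid is zero, so Lemma 2(iii) excludes case (a). In case (b), take a strictly positive additive $v$. For any $S$, subadditivity gives $v(M)\le v^{\Sigma_i}(S)+v^{\Sigma_i}(M\setminus S)$. This forces $S\in\Sigma_i$.

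(ii) Replace each pair $(v,f)$ by $(\bar v,\bar f)$ and set the reserves to zero. The maxima in the definition of acceptability are unchanged, and no assignment loses value. So acceptable assignments remain acceptable. Additive and paired valuations with weights $w+r$ become those with weights $w$. After taking closures we have a bid system on large domains, and Theorem 1 applies.

Fix $S\ne\emptyset,M$. In the original system, choose a pair for $i$ whose marginal values are very high on $S$ and below the reserves elsewhere. Give the other buyers marginal values below the reserves. In an acceptable assignment, nobody holds an object whose marginal value is below its reserve. Thus the others get nothing and $x_i\subseteq S$. Since $x$ maximizes (1), $\bar f_i(S)=\bar f_i(M)$.

In case (a) this gives $\bar f_i(M)=0$, contrary to Lemma 2(iii). In case (b) it gives $\bar v_i^{\Sigma_i}(S)\ge\bar v_i(S)$, so $S\in\Sigma_i$. ∎

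Theorem 2 uses arbitrarily high valuations. With a third buyer and reserve prices these are not needed, and the conclusion survives small errors in optimization.

**Theorem 3** *Let $n\ge3$ and $0<r_a<h$ for all $a$. Suppose that each $D_i$ contains the additive valuations in $[0,h]^M$, that the prior is diffuse with all marginal values almost surely below $h$, and that the permitted bids form a compact set. Then bids are almost surely sincere in every Bayesian equilibrium.*

*Moreover, for each $\delta>0$ there is $\varepsilon>0$ with the following property. If no buyer's expected gain from switching to his true valuation exceeds $\varepsilon$, then with probability at least $1-\delta$, $|\bar f_i(S)-\bar v_i(S)|<\delta$ for all $i$ and $S$.*

*If also $n>m$, only the additive valuations with at most one positive weight are needed.*

The last sentence covers the standard assignment model with more buyers than objects.

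The theorem also applies to learning. Repeat the auction with fresh draws of valuations, and suppose each buyer's average expected regret relative to sincere bidding tends to zero. Condition on the past in each period and apply Markov's inequality. The expected fraction of periods in which some bid is $\delta$ or more from sincere then tends to zero.

### 4.2 Ascending price auctions

Following Bikhchandani and Ostroy, a strategy in an ascending auction assigns to each valuation a function $f_i$, and the buyer behaves throughout as if $f_i$ were his valuation.

Suppose first that bids are monitored for consistency with gross substitutes, and that the auction then reaches the Vickrey outcome. This is the case for the auctions of Ausubel and Milgrom (2002) and de Vries, Schummer, and Vohra (2007), with negligible price increments. Gross substitutes valuations are subadditive, so Theorem 2(i) applies directly.

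Without monitoring, final prices need not be Vickrey payments. Call an auction a *pricing auction* if, for all bids, its assignment maximizes (1) and
$$\phi_i(x_i)\ \le\ \text{payment of }i\ \le\ f_i(x_i).\tag{4}$$
The Vickrey auction is one. So is any auction that ends at a pricing equilibrium of the reported economy and charges the final prices. Indeed, a pricing equilibrium is efficient, individually rational, and charges at least opportunity cost (Bikhchandani and Ostroy 2002, Propositions 2 and 3, footnotes 5 and 7).

**Theorem 4** *Consider a pricing auction with unrestricted bids and positive reserve prices. Every ex post equilibrium is sincere in each of these cases:*

*(i) there are $m\ge2$ distinct objects, $n\ge2$, and the domains are large;*

*(ii) there are $L$ identical units with a common reserve price, $n\ge3$, and each domain consists of all nondecreasing valuations with diminishing marginal utility.*

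Sincere bidding is itself an ex post equilibrium whenever it results in Vickrey payments, because by (4) no deviation earns more than $\max(v_i-\phi_i)$.

The hypotheses cannot be dropped. In (i), lot bidding is an equilibrium of the Vickrey auction when $r=0$. For (ii), take any pricing auction that charges Vickrey payments when bids have diminishing marginal utility. The following familiar profiles are ex post equilibria.

- *No reserve price* (Blume et al. 2009). Buyer 1 reports every marginal value in $[0,t]$ as $t$, and the others report it as 0.
- *Two buyers, with $r<t<t'$.* Buyer 1 reports every marginal value in $[t,t']$ as $t'$, and buyer 2 reports it as $t$.

In both, each buyer obtains a best quantity at the marginal prices he faces. So for identical units, a large domain alone does not deliver the conjecture.

## 5 Concluding remarks

Insincere equilibria of the Vickrey auction depend on the indifference of buyers whose misreports are never pivotal. With one object this is easy to arrange. With distinct objects that can substitute for each other, a misreport that is harmless in one comparison is pivotal in another. On a large domain only bundling escapes, and the seller can prevent it by restricting bids or by setting small reserve prices.

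Two limits should be noted. First, without reserve prices uniqueness depends on unbounded values. Let one buyer bid $K$ on every object and the others bid zero. For large $K$ this is an exact equilibrium on a bounded domain, and an approximate one whenever values have finite means. Theorem 3 is the robust statement.

Second, our strategies do not react to what rivals do during the auction. If they can, uniqueness may fail. In an English auction with three buyers and visible exits, buyers 1 and 2 can switch to the two-buyer profile above whenever buyer 3 leaves below $t$. We do not determine which disclosure rules preserve uniqueness. Nor do we characterize the Bayesian equilibria of unmonitored pricing auctions that do not charge Vickrey payments.

## 6 Appendix

A price is *prohibitive* if it exceeds $e(M)$ and every bid of buyer $i$ under consideration.

**Proof of Lemma 1:** Fix $j$ and a background. Suppose $(v^k,f^k)\in\Gamma_i$, $v^k(R)\le C$ and $f^k(R)\to\infty$. Pass to a subsequence along which each $f^k(T)$, $T\subseteq R$, either stays bounded or tends to infinity. Let $\mathcal T$ be the packages of the second kind. Fix $\ell$ with $f^\ell(T)>C$ for all $T\in\mathcal T$, and put $K=f^\ell(M)+e(M)$.

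Given $k$, use density to choose a pair for $j$ whose marginal values lie in $(K,K+1)$ on $R$ and exceed $K+f^k(M)$ elsewhere. Let $\phi$ be the schedule facing $i$. An acceptable assignment maximizes $j$'s true value plus the other bids.

If $i$ bids $f^\ell$, then $j$ gets everything. So $\emptyset$ maximizes $f^\ell-\phi$, and $\phi\ge f^\ell$. If $i$ bids $f^k$, then $j$ gets at least $M\setminus R$. For large $k$, buyer $i$'s package $T$ lies in $\mathcal T$, since otherwise giving him all of $R$ would raise the sum. But then $v^k(T)-\phi(T)\le C-f^\ell(T)<0$, contrary to acceptability. ∎

**Proof of Lemma 2:** (i) Let $x$ be acceptable when $j$'s pair is $(c,g_c)$. Then $x_i$ maximizes $f-\phi_c$ and $v-\phi_c$. Also, $x$ maximizes $c(x_j)+f(x_i)$ plus the background bids. Admissibility gives $c(Y)>e(Y)$ for every nonempty $Y$. Hence $x_j=M\setminus x_i$, and $x_i$ maximizes $f-c$.

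(ii) By (i), $\Delta v$ and $\Delta f$ are at least $\Delta\phi_c$, while $\Delta v'$ and $\Delta f'$ are at most $\Delta\phi_c$.

(iii) Let all coordinates of $c$ equal $K>e(M)$. If $v(M)>\phi_c(M)$, the package in (i) is nonempty, so $f(M)\ge K$. ∎

**Proof of Lemma 3:** For each nonempty clear $Z$ and each rational $c\in\mathbb R^Z_{++}$, extend $c$ by a price $H$ outside $Z$. Let $H\to\infty$ along a sequence on which $i$'s schedule converges on the subsets of $Z$. Call the limit $\gamma_c$; it takes values in $[0,\infty]$. Let $Q$ be the set of all differences between finite values of these countably many functions.

Take $(v,f)\in\Gamma_i$. Along the sequence, some $S\subseteq Z$ is the package of Lemma 2(i) infinitely often. Then $\gamma_c(S)\le v(S)$, and $S$ maximizes both $f-c$ and $v-\gamma_c$ over the subsets of $Z$. If $v$ equals a generic $w$ on these subsets, the second maximizer is unique. So all bids of such valuations have a common demanded subset of $Z$ at each rational $c$. By Proposition 2 they agree on the subsets of $Z$.

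For continuity, extend the vectors $w$ by zero outside $Z$, and use Lemma 1 and the closedness of $\Gamma_i$. ∎

**Proof of Lemma 4:** Use induction on $|S|$. Suppose that $f_w(S)\ne w(S)$ and that the exception does not apply.

*Step 1: Certain differences of bids are locally constant.* Set prohibitive prices outside $S$ and prices $td$ on $S$, where $d\in\mathbb R^S_{++}$. For small $t$, only $S$ is demanded. Another package is first demanded at
$$t=\min_{R\subsetneq S}\frac{f_w(S)-f_w(R)}{d(S\setminus R)}.$$
For $d$ outside finitely many hyperplanes, the minimizer $R=R(d)$ is unique. At the resulting prices $c$, exactly $S$ and $R$ are demanded. The package $R$ is empty or essential, so $f_w(R)=w(R)$ by induction. Writing $\Delta u=u(S)-u(R)$, we have $\Delta f_w\ne\Delta w$.

We claim that
$$\Delta f_{w'}=\Delta f_w\quad\text{for all generic }w'\text{ near }w.\tag{5}$$
If not, change one price in $S\setminus R$ slightly, so that $\Delta c$ lies strictly between these two numbers. By continuity, one bid demands only $S$ and the other only $R$. By (2), the interval between $\Delta w$ and $\Delta f_w$ shares no interior point with the interval between $\Delta w'$ and $\Delta f_{w'}$. This is impossible for $w'$ near $w$.

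*Step 2: $f_w$ vanishes on the proper subsets of $S$.* If $d$ is close to the unit vector of $s\in S$, then $s\notin R(d)$ and $f_w(R(d))=f_w(S\setminus\{s\})$. Suppose $f_w$ is positive on a proper subset of $S$. Then one such direction gives a nonempty $R_1$, and another gives an $R_2$ that omits an object of $R_1$.

By (5), $f_{w'}(R_1)-f_{w'}(R_2)$ is constant for generic $w'$ near $w$. Both packages remain empty or essential, so by induction this difference equals $w'(R_1)-w'(R_2)$. That is not constant, a contradiction.

Since the exception does not apply, it follows that $S\ne M$. Also $R=\emptyset$ in Step 1.

*Step 3: A substitute object.* Fix $s\in S$ and $a\notin S$. Obtain a generic $w'$ by raising $w_s$ by a small $\eta>0$. By (5) and continuity, both $f_w$ and $f_{w'}$ demand exactly $\emptyset$ and $S$ at the prices $c$ on $S$ from Step 1.

For $y\ge w'_s$, let $v_y$ be the paired valuation with pair $\{s,a\}$ and weights $w$ on $S$, $y$ on $a$, and zero elsewhere. Define $v'_y$ likewise from $w'$. Choose bids $f_y$ and $f'_y$ for them. By Lemma 3, these bids equal $f_w$ and $f_{w'}$ on the subsets of $S$. By Lemma 1, they are bounded on $M\setminus\{a\}$, uniformly in $y$.

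Keep the prices $c$ on $S$. Give the objects outside $S\cup\{a\}$ a fixed price above this bound and above $e(M)$. Among packages without $a$, each of these bids then has exactly two best packages, $\emptyset$ and $S$, both with surplus zero. Define
$$q(f)=\max_{T\ni a}\,[f(T)-c(T\setminus\{a\})].$$
This is the price of $a$ at which $f$ stops demanding it.

Fix any $c_a>e(M)$. For large $y$, every maximizer of $v_y-\phi_c$ or $v'_y-\phi_c$ contains $a$. Lemma 2(i) then gives $q(f_y)\ge c_a$ and $q(f'_y)\ge c_a$. Hence
$$q(f_y)\to\infty\quad\text{and}\quad q(f'_y)\to\infty.\tag{6}$$

Now take any two of these pairs, $(v,f)$ and $(\tilde v,\tilde f)$, with weights $y$ and $\tilde y$ on $a$. Suppose $e(M)<q(f)<q(\tilde f)$, and set $c_a$ strictly between $q(f)$ and $q(\tilde f)$. If $c_s$ is lowered slightly, $f$ demands only $X=S$. If $c_s$ is raised slightly, $f$ demands only $X=\emptyset$. In both cases $\tilde f$ demands only packages containing $a$.

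By Lemma 2(i), $X$ maximizes $v-\phi_c$ and some $T\ni a$ maximizes $\tilde v-\phi_c$. Therefore $\tilde v(T)-v(T)\ge\tilde v(X)-v(X)$. The left side equals $\tilde y-y$, because $s$ adds nothing once $a$ is held. The two choices of $X$ give
$$\tilde y-y\ \ge\ \max\{0,\ \tilde v(S)-v(S)\}.\tag{7}$$

Let $y$ be large. If $q(f_y)<q(f'_{y+2\eta/3})$, then (7) gives $2\eta/3\ge\eta$. If $q(f'_{y+2\eta/3})<q(f_{y+\eta/3})$, then (7) gives $-\eta/3\ge0$. Both are false. So $q(f_{y+\eta/3})\le q(f_y)$ for all large $y$, contradicting (6). ∎

**Proof of Lemma 5:** Choose pairs $(0,z_k)\in\Gamma_k$ so that the family $\mathcal F$ of packages on which all $z_k$ vanish is as large as possible. If $M\in\mathcal F$, we are done. Otherwise let $S$ be a minimal package outside $\mathcal F$.

Suppose two buyers have $z_k(S)>0$. Give a third buyer $j$ an additive valuation that is zero on $S$ and very high elsewhere. An acceptable assignment maximizes $j$'s true value plus the other bids. So it gives $M\setminus S$ to $j$ and all of $S$ to some $k\ne j$. Now replace $k$'s bid by his true valuation, zero. Moving $S$ to another buyer who bids positively on it raises (1), contrary to acceptability. Hence only one buyer $i$ has $z_i(S)>0$. If $S=M$, we are done.

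Suppose $S\ne M$. Take any $j\ne i$, and use the remaining pairs $(0,z_k)$ as background. Every package in $\mathcal F\cup\{S\}$ is clear and differs from $M$. Let strictly positive additive valuations of $i$, with generic restrictions, tend to zero. By (3) and Lemma 1, a subsequence of their bids converges to a bid of the zero valuation that vanishes on $\mathcal F\cup\{S\}$. This contradicts the choice of $\mathcal F$. ∎

**Proof of Lemma 6:** Every package is clear, every positive $c$ is admissible, and $\phi_c(S)=g_c(M)-g_c(M\setminus S)$. The earlier lemmas also hold with $i$ and $j$ interchanged. We use the following observation.

(∗) If $v$ is strictly positive and additive and $S$ maximizes $v-\phi_c$, then $M\setminus S$ is empty or essential for $g_c$.

Otherwise $i$ could add an object at no cost.

*Step 1: The essential packages do not vary.* Let $f$ and $f'$ be bids of the same strictly positive additive $v$. Suppose that at some $c$ they demand single packages $S\ne T$. This persists near $c$, so we may take $c$ generic for $j$, with $c(S)-c(T)\ne v(S)-v(T)$. By Lemma 2(i),
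$$v(S)-v(T)=g_c(M\setminus T)-g_c(M\setminus S).$$
By (∗) and Lemma 4, the right side equals $c(S)-c(T)$ unless $g_c$ is a lot bid. So $g_c$ is a lot bid, and (∗) gives $\{S,T\}=\{\emptyset,M\}$.

This cannot happen when some price is prohibitive. By Proposition 2, $f$ and $f'$ therefore agree on every package other than $M$. By Lemma 1, the bid on these packages is a continuous function of $v\in\mathbb R^M_{++}$. By continuity, (3) and Lemma 4 hold for these packages at every such $v$.

Thus a nonempty $S\ne M$ is essential if and only if $f(S)=v(S)$. The first condition is open in $v$ and the second is closed. So $S$ is essential for all $v\in\mathbb R^M_{++}$ or for none. Let $\Sigma_i$ consist of $\emptyset$, $M$, and the packages that are always essential. Define $\Sigma_j$ likewise.

If $S\in\Sigma_i$ and $S\ne\emptyset,M$, take $c$ small on $S$ and prohibitive elsewhere. Lemma 2(i) and (∗) give $M\setminus S\in\Sigma_j$. By symmetry, $\Sigma_j$ is the family of complements of $\Sigma_i$.

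*Step 2: Additive valuations.* Suppose $\Sigma_i=\{\emptyset,M\}$. Then every $g_c$ is a lot bid, and $\phi_c(S)=g_c(M)$ for $S\ne\emptyset$.

Otherwise, no strictly positive additive valuation of either buyer makes a lot bid. Step 1 then gives $f=f'$ on all packages, and its remaining argument applies to $M$ as well. By (∗), $M$ is essential for $g_c$ when all of $c$ is prohibitive, and symmetrically for $i$. So $M$ is always essential. Hence these valuations bid $v^{\Sigma_i}$ and $c^{\Sigma_j}$, and
$$\phi_c(S)=\min\{c(T):T\in\Sigma_i,\ T\supseteq S\}.\tag{8}$$

*Step 3: All valuations.* Let $(v,f)\in\Gamma_i$ be arbitrary, and let $S$ be essential for $f$. Fix small prices on $S$ and let the other prices tend to infinity. Then $f$ demands only $S$, so $\phi_c(S)\le f(S)$ by Lemma 2(i). If $S\notin\Sigma_i$, however, $\phi_c(S)\to\infty$. This follows from Lemma 2(iii), applied to $j$, in the first case of Step 2, and from (8) in the second. So $S\in\Sigma_i$.

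In the first case, $f$ is therefore a lot bid. In the second, for any positive $c$, the package of Lemma 2(i) belongs to $\Sigma_i$. By (8) it maximizes $v-c$ over $\Sigma_i$, so it is demanded by both $f$ and $v^{\Sigma_i}$. Proposition 2 gives $f=v^{\Sigma_i}$. The same argument applies to $j$. ∎

Theorems 3 and 4 use a single object lemma. It is a version of the arguments of Blume and Heidhues (2004) and Holzman and Monderer (2004), stated so as to allow any resolution of ties.

**Lemma 7** *Let $J$ be an open interval. Each of three buyers has a set of pairs $(t,\beta)\in J\times\mathbb R$ in which every value $t\in J$ occurs. Suppose any two pairs of different buyers can be labelled a winner $(t,\beta)$ and a loser $(t',\beta')$ so that $t\ge\beta'$ and $\beta\ge\max\{t',\beta'\}$. Then $\beta=t$ in every pair.*

**Proof:** The inequalities prevent one buyer's bid from lying strictly between the value and the bid of another. Suppose buyer 1 has a pair with $t\ne\beta$. Then the bids of buyers 2 and 3 avoid a nonempty open interval $I\subseteq J$. A pair of buyer 2 with value in $I$ has its bid outside $I$, so buyer 1's bids avoid a nonempty open subinterval of $I$.

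Give all three buyers the same value in that subinterval. Two of them bid on the same side of it. If both bid above, $t\ge\beta'$ fails. If both bid below, $\beta\ge t'$ fails. ∎

**Proof of Theorem 3:** Take a bid system whose bids are permitted. By compactness, every valuation in $D_i$ has a bid. Call an additive valuation *simple with support $A$* if its weights lie in $(r_a,h)$ for $a\in A$ and are zero elsewhere. Such a buyer receives nothing outside $A$ in an acceptable assignment. In what follows, buyers who are not mentioned have the zero valuation.

*Supports of size at most one.* If all valuations are zero, nothing is sold. So every bid of a zero valuation has $\bar f=0$.

Two buyers with support $\{a\}$ compete for $a$ alone, and one of them receives it. Acceptability gives the hypothesis of Lemma 7 for $t=v(\{a\})-r_a$ and $\beta=f(\{a\})-r_a$. Hence $\beta=t$. With no rival, such a buyer receives exactly $\{a\}$, so $\bar f(M)=t$. Against a rival with a higher value he receives nothing, so $\bar f(M\setminus\{a\})=0$. Thus $\bar f=\bar v$.

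*A test for sincerity.* Let $(v,f)\in\Gamma_i$. Suppose either that $v$ is simple with support $A$, or that $A=M$ and $v$ has all marginal values below $h$. Suppose also that $A$ can be split into at most $n-1$ parts, such that simple valuations with these supports are known to bid sincerely.

Assign these valuations to the rivals. Then $\phi_i$ can be made any additive $p$ with $p_a\in(r_a,h)$ on $A$ and $p_a=r_a$ elsewhere. So $v$ and $f$ have a common demanded package at all these prices, and also at their limits. Their indirect utilities therefore differ by a constant on this closed box. The constant is zero, because $v$ demands only $\emptyset$ when $p_a=h$ on $A$.

Given $S$, set $p_a=h$ on $A\setminus S$ and $p_a=r_a$ elsewhere. The common demanded package lies in $S$. So the two indirect utilities are $\bar v(S)$ and $\bar f(S)$, and $f$ is sincere.

Splitting supports in two, the test shows by induction that all simple valuations bid sincerely. One more application covers every valuation with marginal values below $h$. If $n>m$, split $M$ directly into single objects. Proposition 1 now gives the first assertion.

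*Approximate equilibria.* Suppose the second assertion fails for some $\delta$, along strategy profiles whose expected gains tend to zero. Pass to a subsequence on which the distribution $\nu_i^k$ of $(v_i,f_i)$ converges weakly to some $\nu_i$, for each $i$.

For a profile of pairs and an assignment, add up the amounts by which the assignment falls short of the $n+1$ maxima in the definition of acceptability. Let $\rho$ be the minimum of this total over assignments. Then $\rho$ is continuous and bounded, and it is at most the sum of the buyers' gains from switching. So its expectation under the $k$th strategy profile tends to zero.

The density of $\prod_i\nu_i^k$ with respect to the actual joint distribution is an integrable function of the valuations alone, the same for all $k$. Hence $\int\rho\,d\prod_i\nu_i^k\to0$, and $\int\rho\,d\prod_i\nu_i=0$. The supports of the $\nu_i$ therefore form a bid system, and bids are $\nu_i$-almost surely sincere.

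But for some $i$, the closed set where $\max_S|\bar f(S)-\bar v(S)|\ge\delta$ has $\nu_i^k$-measure at least $\delta/n$ infinitely often. Its $\nu_i$-measure is then at least $\delta/n$, a contradiction. ∎

**Proof of Theorem 4:** We first use a deviation familiar from core-selecting auctions (Day and Milgrom 2008). For nonempty $S$, let $i$ bid $\phi_i(S)+\varepsilon$ on every package containing $S$ and zero on the rest. He wins such a package and, by (4), pays at most his bid. He can also bid zero. So his payoff in an ex post equilibrium is at least $\max(v_i-\phi_i)$. By (4) it is at most $v_i(x_i)-\phi_i(x_i)$. The equilibrium assignment is therefore acceptable at every profile of valuations.

(i) The closures of the graphs of the strategies form a bid system. Apply Theorem 2(ii).

(ii) Valuations and bids are now functions of a quantity $z\le L$, and $r$ is the reserve price per unit. Write $dv(z)=v(z)-v(z-1)-r$ for the net marginal value, and define $df(z)$ likewise. Say that $v$ has *size $k$* if $dv(z)>0$ for $z\le k$ and $dv(z)<0$ for $z>k$. Buyers who are not mentioned have the zero valuation and receive nothing.

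Against zero valuations, a buyer of size $k$ receives exactly $k$ units. So $k$ maximizes $f(z)-rz$. His bid is therefore sincere if $df=dv$ on $1,\dots,k$. In particular, zero valuations bid sincerely.

Given two buyers and their bids, give a third buyer a valuation of size $L-k$ with very high marginal values on those units. He receives exactly $L-k$ units. The division of the remainder is then acceptable in an auction of $k$ units between the first two buyers alone.

We show by induction on $k$ that $dv(k)>0$ implies $df(k)=dv(k)$, for every buyer and valuation. With one unit left, Lemma 7 shows that valuations of size 1 bid sincerely. Any buyer can thus be offered one unit at any net price $t>0$. He must buy if $t<dv(1)$ and must not if $t>dv(1)$. So $df(1)=dv(1)$.

For $k\ge2$, leave $k$ units. Take a rival of size $k-1$ whose net marginal values are $t,\varepsilon,\dots,\varepsilon$, where $0<\varepsilon<\min\{t,dv(k)\}$. He bids sincerely by induction. The buyer therefore faces net marginal prices $0,\varepsilon,\dots,\varepsilon,t$. His only best quantity is $k$ if $t<dv(k)$, and $k-1$ if $t>dv(k)$. His bid must select the same quantity, so $df(k)=dv(k)$.

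Finally, let $v$ have exactly $k$ positive net marginal values. Take a rival of size $L$ whose net marginal values all equal a small $\varepsilon$. The buyer receives $k$ units, so $f(z)-rz\le f(k)-rk+L\varepsilon$ for all $z$. Letting $\varepsilon\to0$ gives $\bar f=\bar v$. ∎

## 7 References

Ausubel, Lawrence M. (2004), "An Efficient Ascending-Bid Auction for Multiple Objects," *American Economic Review*, 94, 1452–1475.

Ausubel, Lawrence M. and Paul Milgrom (2002), "Ascending Auctions with Package Bidding," *Frontiers of Theoretical Economics*, 1, 1–42.

Bikhchandani, Sushil and Joseph M. Ostroy (2002), "Ascending Price Vickrey Auctions," working paper, UCLA, version of August 29. Published in *Games and Economic Behavior*, 55 (2006), 215–241.

Blume, Andreas and Paul Heidhues (2004), "All Equilibria of the Vickrey Auction," *Journal of Economic Theory*, 114, 170–177.

Blume, Andreas, Paul Heidhues, Jonathan Lafky, Johannes Münster, and Meixia Zhang (2009), "All Equilibria of the Multi-unit Vickrey Auction," *Games and Economic Behavior*, 66, 729–741.

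Day, Robert and Paul Milgrom (2008), "Core-Selecting Package Auctions," *International Journal of Game Theory*, 36, 393–407.

de Vries, Sven, James Schummer, and Rakesh Vohra (2007), "On Ascending Vickrey Auctions for Heterogeneous Objects," *Journal of Economic Theory*, 132, 95–118.

Holzman, Ron, Noa Kfir-Dahav, Dov Monderer, and Moshe Tennenholtz (2004), "Bundling Equilibrium in Combinatorial Auctions," *Games and Economic Behavior*, 47, 104–123.

Holzman, Ron and Dov Monderer (2004), "Characterization of Ex Post Equilibrium in the VCG Combinatorial Auctions," *Games and Economic Behavior*, 47, 87–103.

Kelso, Alexander and Vincent Crawford (1982), "Job Matching, Coalition Formation, and Gross Substitutes," *Econometrica*, 50, 1483–1504.

Roberts, Kevin (1979), "The Characterization of Implementable Choice Rules," in J.-J. Laffont (ed.), *Aggregation and Revelation of Preferences*, North-Holland.

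Rozen, Rakefet and Rann Smorodinsky (2012), "Ex-Post Equilibrium and VCG Mechanisms," arXiv:1211.3293.
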